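# Adaptive Secant Momentum Can Miss the Minimizer: A Counterexample and a Classification of Regular Finite-Window Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive stochastic heavy ball (ASHB) of Sun, Ling, Shi, Li and Wang computes its momentum from a secant ratio of consecutive gradients and iterates. We show that its three convergence theorems are false. On a one-dimensional least-squares problem with rare labels, ASHB has a bias that persists as the learning rate tends to zero. We then determine how far the method can be repaired. We consider all rules that map the last $\ell$ secant ratios to a momentum in $[0,1)$, are Hölder continuous, and satisfy a mild condition on their zeros. Such a rule is consistent for mean estimation with batch size one if and only if it is an iterate-averaging scheme with predictable weights. Within this class, delaying the ratio or averaging it over a window never removes the bias of a nonconstant rule. Moreover, a consistent rule in the class can agree with ASHB on constant ratios if and only if $\ell>1/\delta$, where $1-\delta$ is the momentum cap of ASHB. For the recommended cap, the shortest window has 1001 ratios.

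## 1 Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).$$
Let $g^k$ be the average of $\nabla f_i(x^k)$ over $b$ indices drawn independently and uniformly. The stochastic heavy ball method with learning rate $\gamma>0$ is
$$m^{k+1}=\beta_km^k+g^k,\qquad x^{k+1}=x^k-\gamma m^{k+1},\qquad x^1=m^1=0.\tag{1}$$
On a quadratic with smallest eigenvalue $\nu$, the best constant momentum for small $\gamma$ is $(1-\sqrt{\gamma\nu})^2$. Sun et al. [1] estimate $\gamma\nu$ by the *secant ratio*
$$r_k:=\gamma\frac{\|g^k-g^{k-1}\|}{\|x^k-x^{k-1}\|}=\frac{\|g^k-g^{k-1}\|}{\|m^k\|}.\tag{2}$$
Their algorithm, ASHB, takes
$$\beta_k=\phi(r_{k-1}),\qquad \phi(r):=\min\{(1-\sqrt r)^2,\,1-\delta\},\tag{3}$$
where $0<\delta<1$. They recommend $\delta=10^{-3}$.

Theorems 1–3 of [1] give ASHB the guarantees of stochastic gradient descent (SGD) for smooth objectives with bounded, unbiased stochastic gradients. In particular, the error should vanish as the number of iterations grows and then $\gamma\to0$. This is plausible because $\beta_k$ is chosen before $g^k$ is drawn. However, $g^k$ influences the later momenta, and these decide how long $g^k$ remains in the update. We therefore ask:

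*Which ways of computing momentum from secant ratios lead to the correct minimizer?*

### 1.1 Contributions

- **A counterexample (Theorem 1).** Suppose ASHB estimates the frequency $\pi\le 1/(100b)$ of a rare label by least squares. For small $\gamma$, its expected iterates never exceed $\pi(6\delta+50b\pi)+O(\sqrt\gamma)$. This disproves Theorems 1–3 of [1].
- **A classification (Theorem 2).** Our main result covers the admissible rules of Section 3, which include (3) and every Hölder function of the last $\ell$ ratios with values in $(0,1)$. Either the rule satisfies one explicit identity and has SGD-type guarantees, or it is biased on a fixed mean-estimation problem, with $b=1$, at every small learning rate.
- **A sharp lower bound on the window (Theorem 3).** An admissible consistent rule agreeing with (3) on constant ratios exists exactly when $\ell>1/\delta$. Two ratios suffice if the momentum may exceed one.
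- **The error floor (Corollary 1 and Proposition 1).** For $\delta\le1/10$, smooth objectives and bounded gradients of per-sample variance $\sigma^2$, the worst-case floor of ASHB in squared gradient norm, as $\gamma\to0$, is $\Theta(\sigma^2/b)$.

### 1.2 Additional Related Works

**Adaptive momentum.** Saab et al. [2] and Cavalcanti et al. [3] also tune momentum from secant information. Their algorithms differ from (1), and we make no claim about them.

**Lower bounds for heavy ball.** Goujaud et al. [4] rule out acceleration with constant parameters on smooth strongly convex functions. Ma and Zhang [5] rule out Nesterov's rate for predetermined parameters on smooth convex functions. These results concern speed with exact gradients, whereas ours concern convergence to the right point under noise.

**Bias of adaptive learning rates.** Reddi et al. [6] use rare large gradients to make Adam fail, and our examples borrow this device. See [7] for a recent counterexample with independent samples. Zhou et al. [8] explain the failure through the accumulated weight of each gradient, which we also use, and propose a delay as a remedy. Dereich et al. [9] study the drift of Adam with the iterate held fixed, and characterize the two-point distributions whose mean Adam estimates correctly. They fix the algorithm and classify the data. We classify the algorithms that work for all data.

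**Iterate averaging.** Sebbouh et al. [10] rewrite heavy ball as an averaged SGD sequence. The sufficiency half of Theorem 2 applies their reformulation with predictable weights. Our contribution is the converse, for which we know no earlier result.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $t_\pm=\max\{\pm t,0\}$, and $\mathbb E_k$ for expectation given all samples drawn before $g^k$. A quantity with index $k$ is *predictable* if those samples determine it. In (2) we set $0/0=0$ and $c/0=\infty$ for $c>0$. We also set $r_j=1$ for $j\le1$, which gives the initial values $\beta_1=\beta_2=0$ of [1]. The interval $[0,\infty]$ carries the metric induced by $r\mapsto r/(1+r)$. Positive constants $c,C$ may change from line to line.

## 2 Motivation and a Counterexample

Suppose that all momenta lie in $[0,1-\delta]$. The total weight that $g^k$ receives during the run is
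$$W_k:=1+\beta_{k+1}+\beta_{k+1}\beta_{k+2}+\cdots\in[1,1/\delta].\tag{4}$$
Since $W_{k-1}=1+\beta_kW_k$, recursion (1) gives
$$W_km^{k+1}=(W_{k-1}-1)m^k+W_kg^k.\tag{5}$$
Consequently,
$$z^{k+1}=z^k-\gamma W_kg^k,\qquad\text{where } z^k:=x^k-\gamma(W_{k-1}-1)m^k.\tag{6}$$
Heavy ball thus behaves like SGD with learning rate $\gamma W_k$, and it can be biased when $W_k$ is correlated with $g^k$. The last expression in (2) does not contain $\gamma$, so a smaller learning rate need not weaken this correlation.

All our hard instances are *mean-estimation problems*:
$$f_i(x)=\tfrac12\|x-y_i\|^2,\qquad x^*=\frac1n\sum_{i=1}^ny_i.\tag{7}$$
They have condition number one. For small $\gamma$, their stochastic gradients are bounded along the run, uniformly in $\gamma$ (Lemma 1). They therefore satisfy all assumptions of Theorems 1–3 of [1].

**Theorem 1 (Rare labels).** *In (7), let $y_i\in\{0,1\}$ and $x^*=\pi$, where $0<b\pi\le1/100$. Put $u=\pi(6\delta+50b\pi)$. There are $C,\gamma_0>0$, depending only on $\pi,b,\delta$, such that ASHB satisfies*
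$$\sup_{k\ge1}\mathbb E(x^k-u)_+^2\le C\gamma\qquad\text{for all }\gamma\le\gamma_0.$$

The mechanism is as follows. Repeated zero labels give ratios near $0$ and receive large weights. A rare label dominates both the gradient difference and the momentum vector. It produces a ratio near $1$, and since $\phi(1)=0$ it is then erased. For $\delta=10^{-3}$, $b=1$ and $\pi=10^{-4}$, ASHB underestimates $\pi$ by a factor of at least 90 as $\gamma\to0$.

**Corollary 1 (Error floor).** *Let $\delta\le1/10$ and $\pi=1/(250b)$, and let $\sigma^2=\pi(1-\pi)$ be the per-sample gradient variance. For all sufficiently small $\gamma$ and every $K$,*
$$\mathbb E|f'(\hat x)|^2\ge10^{-4}\,\sigma^2/b,$$
*both for $\hat x=x^K$ and for $\hat x=\frac1K\sum_{k=1}^Kx^k$.*

Here $|f'(x)|^2=|x-x^*|^2=2(f(x)-\min f)$, so the strongly convex, convex and nonconvex guarantees of [1] all fail. The gap is in Lemmas 4 and 5 of that paper, which move the random variable $\beta_k$ outside an expectation.

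## 3 Extend to General Secant Rules

One might try to repair ASHB by changing $\phi$, smoothing the ratios, or using older ones. To treat these options together, consider
$$\beta_k=\Phi(r_{k-\ell},\dots,r_{k-1}).$$
We call $\Phi:[0,\infty]^\ell\to[0,1)$ an *admissible rule with window $\ell$* if:

1. it is Hölder continuous;
2. it is positive on a dense subset of every face of the cube $[0,\infty]^\ell$, including the vertices and the cube itself.

The second condition is automatic for positive rules. It also allows (3), as well as $\phi$ applied to the mean, median, minimum or maximum of a possibly delayed window.

A rule is *consistent* if, with $b=1$, every problem (7) in every dimension satisfies
$$\liminf_{\gamma\to0}\ \liminf_{K\to\infty}\ \frac1K\sum_{k=1}^K\mathbb E\|x^k-x^*\|^2=0.$$

**Theorem 2 (Classification).** *An admissible rule is consistent if and only if there is a continuous $U:[0,\infty]^{\ell-1}\to[1,\infty)$ such that*
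$$\Phi(\rho_1,\dots,\rho_\ell)=\frac{U(\rho_1,\dots,\rho_{\ell-1})-1}{U(\rho_2,\dots,\rho_\ell)}.\tag{8}$$
*If no such $U$ exists, there are a problem (7) with $x^*=x^1$ and constants $c,\gamma_0>0$ such that, with $b=1$,*
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\|x^k-x^*\|^2\ge c\qquad\text{for all }\gamma\le\gamma_0.$$

For $\ell=1$, $U$ is a constant. In general, (8) says that $W_k=U(r_{k-\ell+1},\dots,r_{k-1})$. The total future weight of a gradient must be settled before that gradient is drawn. The method is then the averaging scheme
$$z^{k+1}=z^k-\gamma W_kg^k,\qquad x^{k+1}=x^k+(z^{k+1}-x^k)/W_k.$$

Necessity is delicate because the samples are independent. We cannot choose their order, and the biases of different orders might cancel. The proof constructs a word of gradients that brings the momentum vector to zero in exactly one order. Immediately after this word, a tiny change of the gradient changes the secant ratio by a constant. This isolates a single violation of (8).

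**Corollary 2 (Delays and symmetric averages).** *Let $\Phi(\rho_1,\dots,\rho_\ell)=\Psi(\rho_1,\dots,\rho_j)$ be admissible, where $j\le\ell$ and $\Psi$ is symmetric. Then $\Phi$ is consistent only if it is constant.*

In particular, ASHB is inconsistent for every $\delta\in(0,1)$, and so is each variant listed above.

The purpose of (3) is to use the optimal quadratic momentum once the curvature estimate has settled. Accordingly, call a rule *calibrated* if $\Phi(r,\dots,r)=\phi(r)$ for all $r$.

**Theorem 3 (Shortest window).** *An admissible, calibrated and consistent rule with window $\ell$ exists if and only if $\ell>1/\delta$. No such rule takes all its values in $[0,1-\delta]$.*

To permit the momentum $(1-\kappa^{-1/2})^2$ for condition number $\kappa$, one needs $\delta<2/\sqrt\kappa$, and hence $\ell>\sqrt\kappa/2$. The bound concerns how far into the past the rule must depend. It is not a bound on storage.

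## 4 Convergence Analysis

We now give guarantees that do hold. Let $f$ be bounded below. We use the assumptions of [1].

**Assumption 1:** $\mathbb E_kg^k=\nabla f(x^k)$.

**Assumption 2:** $\nabla f$ is $L$-Lipschitz.

**Assumption 3:** $\|g^k\|\le R$ for all $k$.

### 4.1 Convergence of ASHB to a Neighborhood

**Proposition 1 (Upper bound on the floor).** *Suppose Assumptions 1–3 hold, $\mathbb E_k\|g^k-\nabla f(x^k)\|^2\le\sigma^2/b$, and $\gamma\le1$. For any predictable $\beta_k\in[0,1-\delta]$,*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x^k)\|^2\le\frac{\sigma^2}{2b}+\frac{f(x^1)-\inf f}{\gamma K}+\frac{R^2}{2K}+C\sqrt\gamma,$$
*where $C$ depends only on $L,R,\delta$.*

Thus Corollary 1 is tight up to an absolute constant. For $\delta\le1/10$, a worst-case squared gradient norm of $\varepsilon\ll\sigma^2$ requires a batch size of order $\sigma^2/\varepsilon$, and this order suffices.

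### 4.2 Convergence with Predictable Weights

**Proposition 2 (Predictable weights).** *Let $W_k\in[1,1/\delta]$ be predictable and set $\beta_k=(W_{k-1}-1)/W_k$, which may exceed one. Under Assumptions 1–3,*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x^k)\|^2\le\frac{f(x^1)-\inf f}{\gamma K}+\frac{3LR^2\gamma}{2\delta^3}.$$
*If $f$ is also convex with minimizer $x^*$, then*
$$\mathbb Ef\Big(\frac1K\sum_{k=1}^Kx^k\Big)-f(x^*)\le\frac{\|x^1-x^*\|^2}{2\gamma K}+\frac{3R^2\gamma}{2\delta^3}.$$

Taking $W_k=1/(1-\phi(r_{k-1}))$ gives a calibrated correction of ASHB:
$$\beta_k=\phi(r_{k-2})\,\frac{1-\phi(r_{k-1})}{1-\phi(r_{k-2})}.\tag{9}$$
It uses only two ratios. It avoids the lower bound of Theorem 3 because its values are not restricted to $[0,1)$.

## 5 Concluding Remarks

Secant momentum reweights the training samples, and a small learning rate does not undo the reweighting. Among admissible rules, predictable total weights are the only remedy. Three questions remain open: 1) Does the rule (9), or the one constructed for Theorem 3, accelerate with exact gradients? 2) Can the hard instance of Theorem 2, whose dimension depends on the rule, always be one-dimensional? 3) Is there a similar classification for the Adam variant in [1]?

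## Appendix A: Technical Lemmas

In Lemmas 1 and 2 the problem is (7), $B=\max_i\|y_i\|$, and $\bar y^k$ is the mean of batch $k$. Thus $g^k=x^k-\bar y^k$. For a general admissible rule, Appendices A and C use $\delta:=1-\max\Phi>0$ and $\theta:=\Phi(0,\dots,0)>0$.

**Lemma 1.** *If $\beta_k\in[0,1-\delta]$ and $\gamma\le\delta^2/4$, then $\|x^k\|\le3B$, $\|g^k\|\le4B$ and $\|m^k\|\le4B/\delta$ for all $k$.*

**Proof.** Assume inductively that $\|z^k\|\le2B$ and $\|m^k\|\le4B/\delta$. Then $\|z^k-x^k\|\le B$, which gives the bounds on $x^k$, $g^k$ and $m^{k+1}$. By (6),
$$z^{k+1}=(1-\gamma W_k)z^k+\gamma W_k(\bar y^k+z^k-x^k).$$
This is a convex combination of vectors of norm at most $2B$. ∎

For $k\ge2$, the state $\mathsf s_k=(x^k,m^k,\bar y^{k-1},r_{k-\ell},\dots,r_{k-1})$ therefore lies in a compact set $\mathcal S$. It is defined by $\|x\|\le3B$ and $\|m\|\le4B/\delta$, with any batch mean and any ratios.

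The *frozen recursion* updates $m$, $r$ and $\beta$ as before, using the last expression in (2), but keeps $x$ fixed. It preserves $\mathcal S$, and its gradients are independent and identically distributed. Let $D_T(\mathsf s)$ be the expectation of $m^{k+1}+\dots+m^{k+T}$ for the frozen recursion started from $\mathsf s$ at time $k$.

**Lemma 2.** *For an admissible rule and fixed $T$, the function $D_T$ is continuous on $\mathcal S$. Uniformly over $k\ge2$ and all histories,*
$$\mathbb E_k[x^{k+T}-x^k]=-\gamma\big(D_T(\mathsf s_k)+o(1)\big)\qquad(\gamma\to0).$$

**Proof.** Fix the next batch and let $\Delta=\bar y^k-\bar y^{k-1}$, which has finitely many possible values. The frozen ratio is $\|\Delta\|/\|m^k\|$. It is identically zero if $\Delta=0$, and otherwise is a continuous function of $m^k$ with values in $[0,\infty]$. So the frozen one-step map is continuous.

The true ratio is $\|\Delta+\gamma m^k\|/\|m^k\|$, which is within distance $\gamma$ of the frozen one. Hence the true one-step map converges uniformly to the frozen map. Compose $T$ such maps and average over the finitely many batch sequences. ∎

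A *steady run* of a vector $a$ means $g^j=a$ and $r_j=0$ for $j\le0$, with $m^1=a/(1-\theta)$.

**Lemma 3 (A cancelling word).** *Let $\Phi$ be admissible and $\rho\in[0,\infty]^{\ell-1}$, and let $\mathcal N$ be a neighborhood of $(\rho,0)$ in $[0,\infty]^\ell$. There are $M>\ell$, a basis $a,u_1,\dots,u_{M-1}$ of $\mathbb R^M$, and a vector $u_M$ with the following property. If the gradients $u_1,\dots,u_M$ follow a steady run of $a$, then $\beta_1,\dots,\beta_M>0$ and*
$$m^{M+1}=0,\qquad \Big(r_{M-\ell+2},\dots,r_M,\frac{\|a-u_M\|}{\|u_M\|}\Big)\in\mathcal N.$$

**Proof.** Admissibility has the following consequence. Fix some entries of a finite ratio sequence at $0$ or $\infty$. Then, for an open dense set of values of the other entries, $\Phi$ is positive on every window of the sequence. In particular, after moving $\rho$ slightly, we may assume that it is finite and that $\Phi$ is positive on all windows of $(0,\dots,0,\rho)$.

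We first work in $\mathbb R^2$ with a unit vector $a$. Write $M=J+\ell$, where $J$ will be large.

*The end of the word.* Prescribe $(r_{J+2},\dots,r_M)=\rho$, preceded by zeros. This determines positive values $\beta_{J+1},\dots,\beta_M$. Starting from $m^{M+1}=0$ and $u_M=a$, define backwards
$$m^j=\frac{m^{j+1}-u_j}{\beta_j},\qquad u_{j-1}=u_j-r_jm^j\qquad(j=M,\dots,J+1).$$
These $u_j$ are positive multiples of $a$, and these $m^j$ are negative multiples of $a$. The prescribed ratios are realized. The vectors $g_*:=u_J$ and $m_*:=m^{J+1}$ do not depend on $J$. It remains to approach this state from a steady run.

*The beginning of the word.* Take $u_1=hp$, $u_2=hp'$ and $u_3=\dots=u_J=g_*$, where $\|p\|=1$ and $0<\|p'-p\|<1$. Then $r_4=\dots=r_J=0$. Put $\theta'=\Phi(0,\dots,0,\infty)>0$. As $h\to\infty$,
$$r_1\to\infty,\qquad r_2\to\|p'-p\|,\qquad r_3\to\frac{\|p'\|}{\|\theta'p+p'\|}.$$
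On the circle $\|p'-p\|=s$, the last limit takes every value between the distinct numbers $(1\pm s)/(\theta'+1\pm s)$. The possible limits of $(r_2,r_3)$ thus contain an open set. Choose $p'$ so that all limiting momenta are positive. Then $m^{\ell+4}=h(q+o(1))$ for some $q\ne0$.

Rotate $p$ and $p'$ together so that $m_*-g_*/(1-\theta)=\lambda q$ for some $\lambda>0$. We have
$$m^{J+1}-\frac{g_*}{1-\theta}=\theta^{J-\ell-3}\Big(m^{\ell+4}-\frac{g_*}{1-\theta}\Big).$$
The choice $h=\lambda\theta^{-(J-\ell-3)}$ therefore gives $m^{J+1}\to m_*$ as $J\to\infty$. By continuity, the full word has $m^{M+1}\to0$, and its last $\ell-1$ ratios tend to $\rho$.

*Linear independence.* Fix a large $J$. All the momenta $\beta_1,\dots,\beta_M$ are positive. Also $m^j\ne0$ for $j\le M$:

- For $j=1$ this is clear, and for $2\le j\le\ell+4$ the norm has order $h$.
- For $j\ge J+1$ it follows by continuity from the backward construction.
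- In between, $\langle m^j,a\rangle<0$ by backward induction in $\theta m^j=m^{j+1}-g_*$.

All ratios are therefore continuous under small changes of the word. Embed the plane in $\mathbb R^M$ and perturb $u_1,\dots,u_{M-1}$ so that they form a basis together with $a$. Finally, redefine $u_M=-\beta_Mm^M$. This vector is close to $a$, and now $m^{M+1}=0$ exactly. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

Multiply the labels and iterates by $b$, which leaves the ratios unchanged. The batch means become independent variables $Y_k\sim\mathrm{Bin}(b,\pi)$. Put $p=b\pi\le0.01$. Consider the frozen recursion at a point
$$a\ge\bar u:=p(6\delta+50p),$$
so that $g^k=a-Y_k$.

**Step 1: Episodes.** Call time $k$ *quiet* if $Y_{k-2}=Y_{k-1}=0$. At a quiet time, $\beta_k=1-\delta$. An *episode* runs from a quiet time $k$ to the next quiet time $k+\tau$. Write
$$m=m^k,\qquad m'=m^{k+\tau},\qquad S=Y_k+\dots+Y_{k+\tau-1}.$$
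Then $\tau\le2S+1$. Since $a\ge0$, we have $m^{k+j}\ge-m_--S$ for $0\le j\le\tau$.

Within an episode, each further rare label must occur within $3b$ draws of the previous one. Hence $\mathbb P(S\ge j)\le p(3p)^{j-1}$ for $j\ge1$. Summing these tails gives
$$\mathbb E[S^2;S\ge2]\le13p^2,\qquad \mathbb E[S;S\ge2]\le7p^2,\qquad \mathbb ES\le\mathbb ES^2\le1.13p.$$
Also $\mathbb P(S=0)\ge0.99$ and $\mathbb P(S=1)=p(1-\pi)^{3b-1}\ge0.97p$. The bounds on $\tau$ and $m^{k+j}$ imply
$$\mathbb E_k\sum_{j=0}^{\tau-1}m^{k+j}\ge m-2\,\mathbb E_k[S(m_-+S)]\ge m_+-1.03m_--2.3p.\tag{10}$$

**Step 2: An isolated rare label.** Suppose $S=1$, so that $\tau=3$. Put $z=(1-\delta)m+a$. Then $m^{k+1}=z-1$ and $\beta_{k+2}=\phi(1/|1-z|)$. If $z\ge1$, then $m'\ge0$. If $z<1$, then $m^{k+2}\ge-(1-z)$, and so
$$m'\ge a-\min\{1-z,\ (\sqrt{1-z}-1)^2\}.$$
For $0\le z<1$, the minimum is at most $\min\{z/3,1/4\}$. To see this, use its first entry for $z\ge3/4$ and its second entry otherwise. Since $z\le m_++a$ and $z_-\le m_-$, we obtain
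$$m'_-\le\begin{cases}\min\{m/3,\,1/4\},&m\ge0,\\ (\sqrt{1+m_-}-1)^2\le m_-,&m<0.\end{cases}$$
Let $Q(y)=y+y^2/4$. For $y\ge0$ and $y'=(\sqrt{1+y}-1)^2$, expansion gives
$$Q(y)-Q(y')=y+(\sqrt{1+y}-1)y'\ge y.$$

**Step 3: Positive drift.** Step 2 gives the middle row of the following table. The first row follows from $m'=(1-\delta)m+a$, and the last from $m'\ge-m_--S$.

| Episode | Lower bound on $m'-m$ | Upper bound on $Q(m'_-)-Q(m_-)$ |
|---|---|---|
| $S=0$ | $a-\delta m_+$ | $-\delta m_-$ |
| $S=1$ | $-\frac43m_+$ | $\frac{17}{48}m_+-m_-$ |
| $S\ge2$ | $-m_+-S$ | $S+Sm_-/2+S^2/4$ |

With $s=\delta+p$, taking expectations yields
$$\mathbb E_k[m'-m]\ge0.99a-\tfrac43sm_+-7p^2,$$
$$\mathbb E_k[Q(m'_-)-Q(m_-)]\le0.36sm_+-0.93sm_-+11p^2.$$
Define $V(m)=(0.4m-1.2Q(m_-))/s$ and combine these bounds with (10). The coefficients of $m_+$ and $m_-$ are nonnegative, so
$$\mathbb E_k\Big[\sum_{j=0}^{\tau-1}m^{k+j}+V(m')-V(m)\Big]\ge\frac{0.396a-2.3p\delta-18.3p^2}{s}\ge p^2.\tag{11}$$

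Sum (11) over the quiet times in a block of length $T$. Apart from the first two times, each is quiet with probability at least $0.98$. The terms in $V$ telescope. Both $m$ and $V(m)$ are bounded on $\mathcal S$, and the wait for a quiet time at either end of the block has bounded expectation. Therefore $D_T(\mathsf s)\ge0.98p^2T-C$ for every state with $x\ge\bar u$. Fix $T$ so that this is at least $2$.

**Step 4: The true iterates.** By Lemma 2, for small $\gamma$ and $k\ge2$ we have $\mathbb E_k[x^{k+T}-x^k]\le-\gamma$ whenever $x^k\ge\bar u$. Put $A_k=(x^k-\bar u)_+^2$. Since $|x^{k+T}-x^k|\le C\gamma$ and $|x^k|\le3b$,
$$\mathbb E_kA_{k+T}\le A_k-2\gamma(x^k-\bar u)_++C\gamma^2\le\Big(1-\frac{2\gamma}{3b}\Big)A_k+C\gamma^2.$$
For small $\gamma$, $A_k=0$ for $k\le T+1$. Induction gives $\sup_k\mathbb EA_k\le C\gamma$. Undoing the scaling proves Theorem 1.

In Corollary 1 we have $u\le0.8\pi$, so $\mathbb E\hat x\le0.8\pi+\sqrt{C\gamma}$. Jensen's inequality and $(0.2\pi)^2=1.6\cdot10^{-4}\pi/b$ complete the proof. ∎

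## Appendix C: Proof of Theorem 2

**Sufficiency.** Iterating (8), with $U$ bounded and $\max\Phi<1$, shows that the weight (4) equals $U(r_{k-\ell+1},\dots,r_{k-1})$. It is thus predictable. Lemma 1 and Proposition 2 give consistency.

**Necessity.** Assume that (8) has no solution. We construct the hard instance in six steps.

**Step 1: A weight that depends on the current ratio.** Let $\mathcal W(\rho;s_0,s_1,\dots)$ be the value of (4) when $(r_{k-\ell+1},\dots,r_{k-1})=\rho$ and $r_{k+j}=s_j$ for $j\ge0$. The series converges uniformly, so $\mathcal W$ is continuous in the product topology. Put $U(\rho)=\mathcal W(\rho;0,0,\dots)$. Then
$$\mathcal W(\rho;s,0,0,\dots)=1+\Phi(\rho,s)\,U(\rho_2,\dots,\rho_{\ell-1},s).$$
If the left side never depended on $s$, it would equal $U(\rho)$ and (8) would hold. So it depends on $s$ for some $\rho$.

Apply Lemma 3 with a small neighborhood of $(\rho,0)$. Let $\hat\rho$ be the last $\ell-1$ ratios of the resulting word, and let $t=\|a-u_M\|/\|u_M\|$. By continuity,
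$$F(s):=\mathcal W(\hat\rho;s,t,0,0,\dots)$$
is nonconstant. Write $\operatorname{osc}F=\max F-\min F$, and choose positive rationals $s_1,s_2$ with
$$F(s_1)-F(s_2)>(1-\delta)\operatorname{osc}F.\tag{12}$$
Put $u_0=a$ and $w_i=\beta_{i+1}\cdots\beta_M$ for $1\le i<M$, using the momenta of the word. The cancellation $m^{M+1}=0$ reads
$$u_M=-\sum_{i=0}^{M-1}w_iu_i,\qquad 0<w_1<\dots<w_{M-1},\qquad w_0=\frac{\theta w_1}{1-\theta}.\tag{13}$$
In particular, $u_0,\dots,u_M$ are distinct.

**Step 2: The data.** Add two orthonormal directions $e,e'$ perpendicular to $\mathbb R^M$. Let $\epsilon$ be a small positive rational, and let $\eta=\epsilon^N$, where $N$ is fixed in Step 5. Define
$$v_0=u_M+\eta e',\qquad v_1=v_0+s_1\eta e,\qquad v_2=v_0-s_2\eta e.$$
Consider the following distribution of gradients.

| Gradient | Probability |
|---|---|
| each of $u_1,\dots,u_{M-1},v_0$ | $\epsilon$ |
| $v_1$ | $s_2\epsilon^{M+1}$ |
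| $v_2$ | $s_1\epsilon^{M+1}$ |
| $v_3$ | $\epsilon^{M+1}$ |
| $a$ | the remainder |

Here $v_3$ is chosen to make the mean zero. Then $v_3\perp e$ and $\|v_3\|=O(\epsilon^{-M-1})$. The probabilities are rational. Taking the negatives of these vectors as labels, with suitable multiplicities, gives a problem (7) with $x^*=0$.

Run the frozen recursion at $x=0$ from any state of $\mathcal S$. Let $W^{(i)}$ be the value of $W_k$ when $g^k$ is replaced by $v_i$ and all other gradients are kept. Only $v_1$ and $v_2$ have a component along $e$, so
$$\mathbb E[W_k\langle e,g^k\rangle]=s_1s_2\,\eta\,\epsilon^{M+1}\,\mathbb E[W^{(1)}-W^{(2)}].\tag{14}$$

Put $H=\lceil\log^2(1/\epsilon)\rceil$, and let $k$ be more than $H$ steps after the start. The estimates below hold as $\epsilon\to0$, uniformly in $k$ and the initial state. Call a quantity *negligible* if it is smaller than every power of $\epsilon$. Since $\|m^j\|=O(\epsilon^{-M-1})$ throughout, the history before time $k-H$ contributes negligibly to $m^j$ for $j\ge k-H/2$.

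Let $\mathcal G$ be the event that the gradients $g^j$ with $0<|j-k|\le H$ include none of $v_1,v_2,v_3$, and that at most $M$ of them differ from $a$. A union bound gives
$$\mathbb P(\mathcal G^c)=O\big((H\epsilon)^{M+1}\big)=o(\epsilon^M).\tag{15}$$
Inside $\mathcal G$, distinguish two disjoint events, each of probability $\epsilon^M(1+o(1))$:

- $\mathcal A$: the word $u_1,\dots,u_{M-1},v_0$ ends at time $k-1$.
- $\mathcal A'$: the word $u_1,\dots,u_{M-1}$ ends at time $k-1$, and $g^{k+1}=v_0$.

**Step 3: The two main events.** On either event, the word starts within negligible distance of a steady run. Its consecutive letters are distinct, so its finitely many updates are Hölder continuous. The error therefore remains negligible.

On $\mathcal A$, we have $m^k=\eta e'$ up to a negligible error. In run $i$, the ratio $r_k$ tends to $s_i$. The preceding $\ell-1$ ratios tend to $\hat\rho$, the next ratio tends to $t$, and the later ones vanish through time $k+H$. Thus
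$$W^{(1)}-W^{(2)}=F(s_1)-F(s_2)+o(1)\quad\text{on }\mathcal A.\tag{16}$$

On $\mathcal A'$, the gradient $v_i$ completes the word at time $k$. In each run, $W_{k+1}=F(r_{k+1})+o(1)$. Moreover, $\beta_{k+1}$ has the same limit in both runs. Since $W_k=1+\beta_{k+1}W_{k+1}$,
$$W^{(1)}-W^{(2)}\ge-(1-\delta)\operatorname{osc}F-o(1)\quad\text{on }\mathcal A'.\tag{17}$$

**Step 4: No other order cancels.** We claim that there is $c>0$ with the following property for small $\epsilon$. On $\mathcal G\setminus(\mathcal A\cup\mathcal A')$, for each $k\le j\le k+H$, either $g^j=g^{j-1}$ in both runs, or
$$\|g^j-g^{j-1}\|+\|m^j\|\ge c\quad\text{in both runs}.\tag{18}$$

The vectors $u_0,\dots,u_M$ are distinct. So the only case to check is $\{g^{j-1},g^j\}=\{v_0,v_i\}$, with $j\in\{k,k+1\}$. In this case, at most $M-1$ of the gradients $g^{k-H},\dots,g^{j-2}$ differ from $a$.

Expand $m^j$ as a weighted sum of past gradients. The last gradient has weight $1$, and the weights do not increase with age. Within the window, let $c_l$ be the total weight of $u_l$ for $0\le l<M$, and let $c_M\ge1$ be the total weight of $v_0$ and $v_i$. By (13),
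$$m^j=\sum_{l=0}^{M-1}(c_l-c_Mw_l)u_l+o(1).$$

Suppose that $m^j\to0$ along a sequence of such configurations with $\epsilon\to0$. Linear independence gives $c_l-c_Mw_l\to0$ for every $l$. Hence each of $u_1,\dots,u_{M-1}$ occurs. By the count above, each occurs exactly once, and $c_M=1$. Since $c_l\to w_l$, they occur in the order $u_1,\dots,u_{M-1}$.

The weight of $u_1$ is bounded below, so it occurs a bounded number of steps before $j$. The long run of $a$ preceding it has total weight
$$\frac{c_1\theta}{1-\theta}+o(1)=w_0+o(1).$$
Any occurrence of $a$ after $u_1$ would add at least $c_1$ to $c_0$, contradicting $c_0\to w_0$. Thus the word has no gaps, and the configuration belongs to $\mathcal A$ or $\mathcal A'$. This contradiction proves (18).

**Step 5: The remaining configurations contribute little.** We have
$$\frac{r_j}{1+r_j}=\frac{\|g^j-g^{j-1}\|}{\|g^j-g^{j-1}\|+\|m^j\|},$$
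which is a Lipschitz function of the two norms under (18).

On $\mathcal G\setminus(\mathcal A\cup\mathcal A')$, the two runs have the same $m^k$, and their values of $m^{k+1}$ differ by $O(\eta)$. From time $k$ through time $k+H$, their momentum vectors are $O(1)$. Their ratios can differ at no more than $2M+2$ of these times. Their coefficients $\beta_j$ can therefore differ at no more than $(2M+2)\ell$ times.

Let $\alpha\le1$ be a Hölder exponent of $\Phi$. Let $d$ be the larger of $\eta$ and the greatest discrepancy between the momentum vectors so far. At each of those exceptional times, the coefficients differ by $O(d^\alpha)$, and $d$ grows to at most $O(d^\alpha)$. At all other times after $k$, it does not grow. Consequently,
$$|W^{(1)}-W^{(2)}|\le C\eta^{\alpha'}+C(1-\delta)^H,$$
where $\alpha'>0$ depends only on $\alpha,M,\ell$. Fix $N>M/\alpha'$. The right side is then $o(\epsilon^M)$.

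Combining this with (15)–(17), and using that the weights are bounded, gives
$$\mathbb E[W^{(1)}-W^{(2)}]\ge\epsilon^M\big(F(s_1)-F(s_2)-(1-\delta)\operatorname{osc}F-o(1)\big).$$
By (12), this is positive for small $\epsilon$. Fix such an $\epsilon$. The data set is now fixed and does not depend on $\gamma$.

**Step 6: The true iterates.** By (5), the sums $\sum m^{k+1}$ and $\sum W_kg^k$ over any block differ by a bounded amount. Hence (14) gives $\langle e,D_T(\mathsf s)\rangle\ge cT-C$ for all states with $x=0$. Fix $T$ so that this is at least $2$.

By Lemma 2 and compactness, there are $\zeta,\gamma_0>0$ such that $\mathbb E_k\langle e,x^k-x^{k+T}\rangle\ge\gamma$ whenever $\|x^k\|\le\zeta$ and $\gamma\le\gamma_0$. In all cases this expectation is at least $-C\gamma$. Therefore
$$\frac1\gamma\,\mathbb E\langle e,x^k-x^{k+T}\rangle\ge1-\frac{C+1}{\zeta^2}\,\mathbb E\|x^k\|^2.$$
Average over $2\le k\le K$. The left side telescopes and tends to zero because the iterates are bounded. This proves the theorem with $c=\zeta^2/(C+1)$. ∎

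## Appendix D: Proof of Corollary 2

Let $U$ satisfy (8), and suppose $j<\ell$. Whenever $\Psi(\rho_1,\dots,\rho_j)>0$, identity (8) shows that $U(\rho_2,\dots,\rho_\ell)$ does not depend on $\rho_\ell$. By density and continuity, $U$ never depends on its last argument. Thus (8) holds with window $\ell-1$. Repeating this reduction, we may assume $j=\ell$.

Now iterate (8) along the periodic extension of $(\rho_1,\dots,\rho_\ell)$. By symmetry, all momenta along this sequence are equal. Hence
$$U(\rho_1,\dots,\rho_{\ell-1})=\frac1{1-\Psi(\rho_1,\dots,\rho_\ell)}.$$
So $\Psi$ does not depend on its last argument. By symmetry it is constant. ∎

## Appendix E: Proof of Theorem 3

Put $w(r)=1/(1-\phi(r))\in[1,1/\delta]$.

**Lower bound.** Theorem 2 and calibration give $U(r,\dots,r)=w(r)$. Thus $U(0,\dots,0)=1/\delta$ and $U(1,\dots,1)=1$, which forces $\ell\ge2$. Pass from the first argument to the second by shifting in $\ell-1$ ones. At each shift,
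$$U_{\rm old}=1+\Phi\,U_{\rm new}<1+U_{\rm new}.$$
Summing gives $1/\delta<\ell$.

If $\Phi\le1-\delta$, the same identity shows that $U_{\rm old}\ge1/\delta$ implies $U_{\rm new}\ge1/\delta$. This contradicts $U(1,\dots,1)=1$ for every $\ell$.

**Construction.** Let $\ell>1/\delta$ and $\lambda=(1/\delta-1)/(\ell-1)<1$. Define $\Phi$ by (8) with
$$U(\rho_1,\dots,\rho_{\ell-1})=\max_{1\le j\le\ell-1}\{w(\rho_j)-(\ell-1-j)\lambda\}\in[1,1/\delta].$$
In the maximum for $U_{\rm old}-\lambda$, the term $j=1$ is at most $1$, and every other term also appears in $U_{\rm new}$. Hence $U_{\rm old}-\lambda\le U_{\rm new}$, so $0\le\Phi<1$.

The rule is Hölder continuous and can vanish only where $\rho_{\ell-1}=1$. It is therefore admissible. It is calibrated because $U(r,\dots,r)=w(r)$, and it is consistent by Theorem 2. ∎

## Appendix F: Proof of Proposition 1

We adapt the second-moment argument behind Kingman's queueing bound [11]. Put
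$$G^k=\nabla f(x^k),\qquad \mu_k=\max\{\|G^k\|,\sqrt\gamma\},\qquad e^k=G^k/\mu_k,$$
$$q_k=\langle e^k,m^k\rangle_-,\qquad P_k=\tfrac12\langle e^k,G^k-m^k\rangle_+^2.$$
We have $\|m^k\|\le R/\delta$ and $\langle e^k,G^k\rangle\ge\mu_k-\sqrt\gamma\ge0$. Therefore
$$P_k\ge\tfrac12q_k^2+\mu_kq_k-C\sqrt\gamma.$$
Also $\langle e^k,G^k-m^{k+1}\rangle\le q_k+\langle e^k,G^k-g^k\rangle$, so
$$\mathbb E_k\,\tfrac12\langle e^k,G^k-m^{k+1}\rangle_+^2\le\tfrac12q_k^2+\frac{\sigma^2}{2b}.$$
The vector $e^k$ is the projection of $G^k/\sqrt\gamma$ onto the unit ball. Since $\|G^{k+1}-G^k\|\le C\gamma$, we have $\|e^{k+1}-e^k\|\le C\sqrt\gamma$. It follows that
$$\mathbb E_kP_{k+1}\le P_k-\mu_kq_k+\frac{\sigma^2}{2b}+C\sqrt\gamma.$$
On the other hand, smoothness gives
$$\frac{\mathbb E_kf(x^{k+1})-f(x^k)}{\gamma}\le-\|G^k\|^2+\mu_kq_k+C\gamma.$$
Add the last two inequalities, sum over $k$, and use $0\le P_{K+1}$ and $P_1\le R^2/2$. ∎

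## Appendix G: Proof of Proposition 2

Identities (5) and (6) use only $W_{k-1}=1+\beta_kW_k$, so they remain valid. From (5),
$$\|W_km^{k+1}\|\le(1-\delta)\|W_{k-1}m^k\|+R/\delta.$$
Thus $\|W_{k-1}m^k\|\le R/\delta^2$ and $\|z^k-x^k\|\le\gamma R/\delta^2$.

Since $W_k\in[1,1/\delta]$ is predictable, smoothness and (6) give
$$\mathbb E_kf(z^{k+1})\le f(z^k)-\gamma\|\nabla f(x^k)\|^2+\frac{L\gamma^2R^2}{\delta^3}+\frac{L\gamma^2R^2}{2\delta^2}.$$
Summing, with $z^1=x^1$, proves the first claim. For convex $f$, the same identities give
$$\mathbb E_k\|z^{k+1}-x^*\|^2\le\|z^k-x^*\|^2-2\gamma\big(f(x^k)-f(x^*)\big)+\frac{3\gamma^2R^2}{\delta^3}.$$
Summation and Jensen's inequality prove the second. ∎
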